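\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}

\title{Sign changes and controllability to excited states of degenerate parabolic equations via bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which initial states of the degenerate parabolic equation
\begin{equation*}
u_t(t,x)-(x^{\alpha}u_x(t,x))_x+p(t)x^{2-\alpha}u(t,x)=0,\qquad t>0,\ x\in(0,1),
\end{equation*}
can be driven to the $k$-th eigensolution, $k\geq2$, by the scalar control $p$. Since sign changes cannot be created, the initial state must contain the sign pattern of the $k$-th eigenfunction. For every $\alpha\in[0,2)$ we prove that, when $k=2$, this condition gives exact controllability in any time. When $k\geq3$ it does not even give approximate controllability, and there are counterexamples with arbitrarily many sign changes.

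For states having exactly the sign pattern of the $k$-th eigenfunction, we find $k-2$ further necessary conditions, which compare the Laplace transforms of consecutive lobes. For $k=3$ they give a complete answer in this class: a state with signs $(+,-,+)$ can be driven to the third eigensolution if and only if its weighted Laplace transform in the variable $x^{2-\alpha}$ has no real zero, and then this can be done in any time.

\medskip\noindent\textbf{Keywords:} bilinear control, degenerate parabolic equations, eigensolutions, sign changes, total positivity, log-concavity
\end{abstract}

\section{Introduction}

Diffusion operators whose leading coefficient vanishes at the boundary arise in genetics and climatology, and their response to additive controls has been studied in depth, see for instance \cite{cmv,g}. Less is known when the control is one function of time which multiplies the state. For $\alpha\in[0,2)$ and $p\in L^2_{loc}([0,\infty))$, we consider the problem
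\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,&(t,x)\in(0,\infty)\times(0,1),\\[1mm]
u(t,1)=0,\quad\left\{\begin{array}{ll}u(t,0)=0&\mbox{if }\alpha\in[0,1),\\ (x^{\alpha}u_x)(t,0)=0&\mbox{if }\alpha\in[1,2),\end{array}\right.\\[3mm]
u(0,x)=u_0(x).
\end{array}\right.
\end{equation}
It has the form $u'+Au+p(t)Bu=0$ in $X=L^2(0,1)$, with $B$ bounded. By the theorem of Ball, Marsden and Slemrod \cite{bms}, the set of states attainable from $u_0$ has empty interior. One therefore aims at special targets, and the natural ones are the \emph{eigensolutions} $\psi_k(t)=e^{-\lambda_kt}\varphi_k$, where $(\lambda_k,\varphi_k)$ are the normalized eigenpairs of $A$.

Cannarsa and Urbani \cite{cu} used the abstract result of \cite{acu1} to show that, for $\alpha<3/2$, the states close to $\varphi_1$ can be stabilized to $\psi_1$ at a doubly exponential rate. Stabilization was later improved to exact controllability by Alabau-Boussouira, Cannarsa and Urbani. We shall use their result \cite[Corollary 1.3]{acu2} in the following form.

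\begin{thm}\label{loc}
Let $A$ be a positive self-adjoint operator with compact resolvent on a Hilbert space, let $B$ be bounded, and let $k\in\NN^*$. Suppose that, for some $\gamma,b,q>0$ and all $j\in\NN^*$,
\begin{equation*}
\sqrt{\lambda_{j+1}-\lambda_1}-\sqrt{\lambda_j-\lambda_1}\geq\gamma,\qquad|\langle B\varphi_k,\varphi_j\rangle|\geq b\lambda_j^{-q}.
\end{equation*}
Then for every $T>0$ there is $R_T>0$ such that, whenever $\|u_0-\varphi_k\|<R_T$, some $p\in L^2(0,T)$ gives $u(T;u_0,p)=\psi_k(T)$.
\end{thm}

The nonlocal results on exact controllability that we know of concern the ground state. Semi-global controllability to $\psi_1$ in large time is proved in \cite{acu2}. On the circle, and with several scalar controls, positive states are driven to the ground state in small time in \cite{dpu}.

Excited states are unstable, so that waiting does not bring a typical solution closer to them. They also face an obstruction which goes back to Sturm \cite{s}: a solution cannot acquire new sign changes. If the whole coefficient $p(t,x)$ may be chosen, this is the only obstruction to approximate controllability between states with finitely many sign changes. This was proved in \cite{ck,cfk} for uniformly parabolic equations and in \cite{fnt} for degenerate ones.

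Here we ask whether Sturm's obstruction is still the only one when the target is an excited eigensolution of \eqref{eq}. The answer is the same for all $\alpha\in[0,2)$, but it depends on $k$.
\begin{itemize}
\item For $k=2$ it is positive. Every $u_0\in X$ which takes the signs $+$ and $-$, in this order, can be driven exactly to $\psi_2$ in any time (Theorem \ref{T1}).
\item For $k\geq3$ it is negative. If $u_0$ has exactly the sign pattern of $\varphi_k$ and can be driven to $\psi_k$, then each of its interior lobes must be lighter than its two neighbours together, for a whole family of exponential weights. For $k=3$ this condition is also sufficient, in any time (Theorem \ref{T2}).
\item Extra sign changes do not restore sufficiency. There are states with any prescribed number of sign changes which cannot be driven, even approximately, to any $\psi_k$ with $k\geq3$ (Theorem \ref{T3}).
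\end{itemize}
We do not characterize the controllable states for $k\geq4$, nor those with more than two sign changes for $k=3$.

The proofs depend on the choice of the potential. In the variable $z=x^{2-\alpha}$ the coefficients of the equation become affine, so that exponentials in $z$ evolve into exponentials. Testing against them gives the inequalities between lobes. Comparing with them, through the variation diminishing property \cite{ka}, shows that no control can destroy log-concavity in $z$. This is a counterpart of the theorem of Brascamp and Lieb \cite{bl} on log-concavity in the space variable.

For the positive results we generate dilations and use them to contract time. This idea is due to Beauchard and Pozzoli \cite{bp}, who applied it to Schr\"odinger equations on $\RR^d$, and it builds on the conjugated dynamics of \cite{dn}. On an interval, dilations also truncate the state. We use the truncation point and an exponential weight as parameters to remove the unstable modes.

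Section 2 contains the change of variables, the invariant sets and the motions that can be performed in small time. The three theorems are stated and proved in Section 3.

\section{Preliminaries}

\subsection{Weak and strong degeneracy}

Let $I=(0,1)$. All functions are real valued. The operator $Au=-(x^\alpha u_x)_x$, with the boundary conditions in \eqref{eq}, is self-adjoint on $X$ and has compact resolvent. Its eigenpairs are
\begin{equation*}
\lambda_k=\frac{(2-\alpha)^2}{4}j_{\nu,k}^2,\qquad\varphi_k(x)=c_kx^{\frac{1-\alpha}{2}}J_\nu\big(j_{\nu,k}x^{\frac{2-\alpha}{2}}\big),\qquad\nu=\frac{|1-\alpha|}{2-\alpha},
\end{equation*}
where $j_{\nu,k}$ are the positive zeros of the Bessel function $J_\nu$ and $c_k>0$, see \cite[Section 2]{cu}. To treat the two kinds of degeneracy together, we set
\begin{equation*}
h(x)=\left\{\begin{array}{ll}x^{1-\alpha}&\mbox{if }\alpha\in[0,1),\\ 1&\mbox{if }\alpha\in[1,2),\end{array}\right.\qquad z=x^{2-\alpha},\qquad u(x)=h(x)f(z).
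\end{equation*}
With $d\sigma=z^\nu dz$, one finds
\begin{equation*}
h^2dx=\frac{d\sigma}{2-\alpha},\qquad(x^\alpha u_x)_x=(2-\alpha)^2h\,Lf,\qquad Lf:=zf''+(\nu+1)f'.
\end{equation*}
Let $H=L^2(I,d\sigma)$, and let $\cA$ be the realization of $-L$ associated with the form $\int_0^1z^{\nu+1}|f'|^2dz$, defined on the functions of finite energy with $f(1)=0$. Our substitution sends $\varphi_k$ to a multiple of $z^{-\nu/2}J_\nu(j_{\nu,k}\sqrt z)$, which is an eigenfunction of $\cA$. Hence it turns $A$ into $(2-\alpha)^2\cA$. After multiplying $t$ and $p$ by constants, \eqref{eq} becomes
\begin{equation}\label{eqf}
f_t+\cA f+p(t)Zf=0,\qquad f(0)=f_0,\qquad(Zf)(z)=zf(z).
\end{equation}
All proofs will be carried out for \eqref{eqf}, and $\langle\cdot,\cdot\rangle$ will denote the scalar product of $H$.

We write $f(T)=U_p(T)f_0$ and recall some standard facts. The operator $U_p(T)$ depends continuously on $p\in L^1(0,T)$, and its adjoint is $U_{p(T-\cdot)}(T)$. For $p\in L^2(0,T)$ it is injective, by backward uniqueness \cite{bt}. Moreover $f\in H^1(\varepsilon,T;H)\cap L^2(\varepsilon,T;D(\cA))$ for all $\varepsilon>0$, so that $f(T)$ has finite energy and is continuous on $(0,1]$.

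For $\theta\geq0$, let $\omega_1^\theta<\omega_2^\theta<\dots$ be the eigenvalues of $\cA_\theta=\cA-\theta Z$, and let $\phi_j^\theta$ be the normalized eigenfunctions. We omit $\theta$ when it is zero. Having finite energy, $\phi_j^\theta$ is a multiple of the power series solution of $L\phi+(\theta z+\omega_j^\theta)\phi=0$. So it is entire, and we may assume that
\begin{equation}\label{taylor}
\phi_j^\theta(0)>0,\qquad(\phi_j^\theta)'(0)=-\frac{\omega_j^\theta}{\nu+1}\,\phi_j^\theta(0).
\end{equation}
By the oscillation theorem, $\phi_j^\theta$ has exactly $j-1$ zeros in $I$, all of them simple. We shall also need the operator $Q=z\partial_z+\frac{\nu+1}{2}$, which satisfies
\begin{equation}\label{comm}
LZ-ZL=2Q,\qquad LQ-QL=L,\qquad e^{-aZ}Le^{aZ}=L+2aQ+a^2Z.
\end{equation}

The next statement extends the computation of \cite{cu} to all $k$ and $\alpha$.

\begin{prop}\label{local}
Theorem \ref{loc} applies to \eqref{eqf} for every $\alpha\in[0,2)$ and $k\in\NN^*$.
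\end{prop}
\begin{proof}
The numbers $\sqrt{\omega_{j+1}}-\sqrt{\omega_j}=(j_{\nu,j+1}-j_{\nu,j})/2$ are positive and tend to $\pi/2$. Subtracting $\omega_1$ under both roots increases them, and the gap condition follows.

For smooth $g$ we have $\langle Lg,\phi_k\rangle+\omega_k\langle g,\phi_k\rangle=-g(1)\phi_k'(1)$. Taking $g=Z\phi_j$ and $g=Q\phi_j$, and using \eqref{comm}, we get
\begin{equation*}
(\omega_k-\omega_j)\langle Z\phi_j,\phi_k\rangle=-2\langle Q\phi_j,\phi_k\rangle,\qquad(\omega_k-\omega_j)\langle Q\phi_j,\phi_k\rangle=\omega_j\delta_{jk}-\phi_j'(1)\phi_k'(1).
\end{equation*}
Thus $\phi_j'(1)^2=\omega_j$ and $|\langle Z\phi_j,\phi_k\rangle|=2\sqrt{\omega_j\omega_k}/(\omega_k-\omega_j)^2$ for $j\neq k$. Finally, $\langle Z\phi_k,\phi_k\rangle>0$.
\end{proof}

\subsection{Sign changes and log-concavity}

\begin{dfn}
A function $f$ on $I$ belongs to $\Sigma_n^\pm$ if there are \emph{cut points} $0=z_0\leq z_1\leq\dots\leq z_n=1$ such that $\pm(-1)^{i-1}f\geq0$ a.e.\ on $(z_{i-1},z_i)$ for $i=1,\dots,n$. The same notation is used on $(0,\infty)$, with $z_n=\infty$. We set $\cN_n=\Sigma_n^+\setminus\Sigma_n^-$.
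\end{dfn}

These classes are the same in the variables $x$ and $z$. The condition $f\notin\Sigma_n^-$ says that $f$ takes $n$ alternating signs $+,-,+,\dots$ in this order. The class $\cN_n$ consists of the functions with exactly the sign pattern of $\phi_n$. If functions in $\Sigma_n^\pm$ converge a.e.\ to $f$, every limit of their cut points is a system of cut points for $f$. In particular, $\Sigma_n^\pm$ is closed in $H$.

For $f\in\cN_n$, the \emph{lobes} $f\mathbf 1_{(z_{i-1},z_i)}$ are all nonzero and do not depend on the choice of the cut points. Let $I_i(f)$ be the smallest open interval outside which the $i$-th lobe vanishes a.e. The above property of limits gives, for every compact set $J\subset I_i(f)$,
\begin{equation}\label{stab}
J\subset(z_{i-1}(g),z_i(g))\quad\mbox{for all }g\in\cN_n\mbox{ close enough to }f\mbox{ in }H,
\end{equation}
whatever cut points $z_i(g)$ are chosen. We shall often use that $\int fe^{az}d\sigma$ has the sign of the last lobe as $a\to+\infty$, and the sign of the first lobe as $a\to-\infty$.

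\begin{dfn}
We denote by $\cL$ the set of all $f\in H$ such that $f-ce^{az}\in\Sigma_3^-$ for every $c>0$ and $a\in\RR$.
\end{dfn}

This is a closed cone. A continuous function $f$ belongs to $\cL$ if and only if $f^+$ is log-concave, that is, $\{f>0\}$ is an interval on which $\log f$ is concave.

Let $S_s$ be the semigroup on $L^2((0,\infty),d\sigma)$ associated with the form $\int_0^\infty z^{\nu+1}|f'|^2dz$. Up to a change of time scale it is the squared Bessel semigroup \cite[Chapter XI]{ry}, and its kernel with respect to $d\sigma$ is
\begin{equation*}
\kappa_s(z,y)=s^{-\nu-1}e^{-(z+y)/s}\sum_{n\geq0}\frac{(zy/s^2)^n}{n!\,\Gamma(n+\nu+1)}.
\end{equation*}
Integration term by term gives
\begin{equation}\label{exp}
S_se^{az}=(1-as)^{-\nu-1}e^{az/(1-as)},\qquad a<1/s.
\end{equation}
A power series in $zy$ with positive coefficients is a totally positive kernel. So the variation diminishing theorem \cite[Chapter 5, Theorem 3.1]{ka} applies: if $g\in\Sigma_n^\pm$ on $(0,\infty)$ and the integrals defining $S_sg$ converge absolutely, then $S_sg\in\Sigma_n^\pm$.

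For $f\in H$, extended by zero, we set $K_sf=(S_sf)|_I$. Kato's product formula \cite{k}, applied to $S_s$ and to the orthogonal projection onto $H$, states that
\begin{equation}\label{kato}
e^{-t\cA}f=\lim_{n\to\infty}(K_{t/n})^nf,\qquad f\in H.
\end{equation}

\begin{prop}\label{inv}
The following properties hold.
\begin{enumerate}
\item A closed subset of $H$ which is invariant under all $e^{aZ}$ and $K_s$ is invariant under all $U_p(T)$.
\item The sets $\Sigma_n^\pm$ and $\cL$ are invariant under all $U_p(T)$.
\item If $0\neq g\in\Sigma_n^\pm$ and $\langle g,\phi_j^\theta\rangle=0$ for $j<n$, then $\pm\langle g,\phi_n^\theta\rangle>0$.
\item The space $\operatorname{span}(\phi_1,\phi_2)$ is contained in $\cL$.
\end{enumerate}
\end{prop}
\begin{proof}
1. For $p=0$ this follows from \eqref{kato}, and for constant $p$ from Trotter's formula. The general case follows by composition and by the density of piecewise constant controls in $L^1(0,T)$.

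2. In view of the first item and of the variation diminishing theorem, it only remains to show that $K_s\cL\subset\cL$. Let $f\in\cL$ be extended by zero. Then $f-ce^{az}\in\Sigma_3^-$ on $(0,\infty)$ for all $c>0$ and $a\in\RR$, and so $f\in\Sigma_3^-$ as well. We must prove that $S_sf-ce^{bz}\in\Sigma_3^-$ for all $c>0$ and $b\in\RR$.

For $b>-1/s$ this follows from \eqref{exp} with $a=b/(1+bs)$, and for $b=-1/s$ by passing to the limit. If $b<-1/s$, let $r=-1/b\in(0,s)$. The function $S_{s-r}f$ belongs to $\Sigma_3^-$ and is bounded near $0$. Hence, for $c'>0$ and small $\delta$,
\begin{equation*}
g_\delta=S_{s-r}f-\frac{c'}{\sigma((0,\delta))}\mathbf 1_{(0,\delta)}\in\Sigma_3^-.
\end{equation*}
As $\delta\to0$, the functions $S_rg_\delta\in\Sigma_3^-$ converge pointwise to $S_sf-c'\kappa_r(\cdot,0)$. Since $\kappa_r(z,0)$ is a positive multiple of $e^{bz}$, the claim follows.

3. Let $c_j=\langle g,\phi_j^\theta\rangle$ be the first nonzero coefficient of $g$. Then $c_j\phi_j^\theta$ is the limit of $e^{t\omega_j^\theta}e^{-t\cA_\theta}g$ as $t\to\infty$, so it belongs to $\Sigma_n^\pm$. This forces $j=n$ and $\pm c_n>0$.

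4. Affine functions belong to $\cL$. By the third item, none of them except $0$ is orthogonal to both $\phi_1$ and $\phi_2$. So there are affine $\ell_1,\ell_2$ with $\langle\ell_i,\phi_j\rangle=\delta_{ij}$ for $i,j\leq2$, and
\begin{equation*}
c_1\phi_1+c_2\phi_2=\lim_{t\to\infty}e^{-t\cA}\big(c_1e^{\omega_1t}\ell_1+c_2e^{\omega_2t}\ell_2\big)\in\cL.\qedhere
\end{equation*}
\end{proof}

\begin{rem}
It follows that a positive continuous state which is not log-concave in $z$ cannot be approached from $\phi_1$. Thus \eqref{eq} is not approximately controllable between positive states, unlike the system with several controls in \cite{dpu}.
\end{rem}

\subsection{Motions in small time}

Let $\cR(f)$ be the set of all $g\in H$ such that, for every $\varepsilon>0$, there are $T\in(0,\varepsilon)$ and $p\in L^2(0,T)$ with $\|U_p(T)f-g\|<\varepsilon$. This set is closed and contains $f$. Since each $U_p(T)$ is bounded, $g\in\cR(f)$ implies $\cR(g)\subset\cR(f)$.

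Adapting a notion of \cite{bp}, we call a bounded operator $M$ \emph{fast} if $Mf\in\cR(f)$ for all $f\in H$. Products of fast operators are fast. So is any strong limit of operators $M_nU_{p_n}(T_n)M_n'$, where $M_n,M_n'$ are fast and $T_n\to0$.

For $b\in(0,1]$, consider the isometry $C_b$ of $H$ and the truncation $P_b$ given by
\begin{equation*}
C_bf(z)=b^{-\frac{\nu+1}{2}}f(z/b)\mathbf 1_{(0,b)}(z),\qquad P_bf=C_bC_b^*f=\mathbf 1_{(0,b)}f.
\end{equation*}

\begin{prop}\label{fast}
The operators $e^{aZ}$, $C_b$, $C_b^*$, $P_b$, $K_s$ and $U_p(T)$ are fast, for all $a\in\RR$, $b\in(0,1]$, $s,T>0$ and $p\in L^2(0,T)$.
\end{prop}
\begin{proof}
The constant control $-a/\tau$, acting for a time $\tau$, produces $e^{-\tau\cA+aZ}$. This converges strongly to $e^{aZ}$ as $\tau\to0$, so $e^{aZ}$ is fast.

Next, set $W_a(t)=e^{-aZ}e^{-t(\cA+a^2Z)}e^{aZ}$. By \eqref{comm}, $w=W_a(t)f$ solves $w_t=Lw+2aQw$ with $w(t,1)=0$. Since $\langle Qw,w\rangle=\frac12[z^{\nu+1}w^2]_0^1=0$, the operators $W_a(t)$ are contractions. Let $b=e^{-r}<1$, $a>0$ and $t_a=r/(2a)$. For $f\in C_c^\infty(I)$, the function $g(\rho)=C_{e^{-\rho}}f$ stays in $C_c^\infty(I)$ and solves $g'=Qg$. Duhamel's formula gives
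\begin{equation*}
\|W_a(t_a)f-C_bf\|\leq\frac1{2a}\int_0^r\|Lg(\rho)\|\,d\rho.
\end{equation*}
By density, $W_a(t_a)\to C_b$ strongly as $a\to\infty$. Hence $C_b$ is fast.

The adjoints $W_{-a}(t_a)=W_a(t_a)^*$ converge weakly to $C_b^*$. On the range of $P_b$ the convergence is strong, because they are contractions and $C_b^*$ is isometric there. Now let $0\leq f\leq1$ vanish on $(0,b)$. The function $w=W_{-a}(t)f$ solves $w_t=Lw-2azw_z-a(\nu+1)w$, and testing with $w^-$ and $(w-1)^+$ shows that $0\leq w\leq1$. Therefore
\begin{equation*}
\|W_{-a}(t_a)f\|^2\leq\langle W_{-a}(t_a)f,1\rangle\longrightarrow\langle C_b^*f,1\rangle=0.
\end{equation*}
Such functions span a dense subspace of the kernel of $P_b$. So $W_{-a}(t_a)\to C_b^*$ strongly on $H$, and $C_b^*$ and $P_b$ are fast.

By scaling, $C_\varepsilon^*e^{-\varepsilon s\cA}C_\varepsilon f$ is the restriction to $I$ of the solution at time $s$ of $w_t=Lw$ on $(0,1/\varepsilon)$, with a Dirichlet condition at $1/\varepsilon$ and with datum $f$ extended by zero. As $\varepsilon\to0$ it converges to $K_sf$, by monotone convergence of forms \cite{si}. Thus $K_s$ is fast. Finally, the first item of Proposition \ref{inv}, applied to the set $\cR(f)$, shows that $U_p(T)$ is fast.
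\end{proof}

We can now reduce exact controllability to the removal of the first $k-1$ modes. The parameter $\theta$ is used to adjust the amplitude.

\begin{prop}\label{red}
Let $k\geq2$, and let $\mathcal C\subset H$ contain $\phi_k^\theta$ for every $\theta\geq0$. Suppose that, for all $f\in\mathcal C$ and $\theta\geq0$, there is $g\in\cR(f)$ such that
\begin{equation}\label{modes}
\langle g,\phi_j^\theta\rangle=0\quad\mbox{for }j<k,\qquad\langle g,\phi_k^\theta\rangle>0.
\end{equation}
Then, for all $f\in\mathcal C$ and $T>0$, there is $p\in L^2(0,T)$ with $U_p(T)f=e^{-\omega_kT}\phi_k$.
\end{prop}
\begin{proof}
If \eqref{modes} holds, then $e^{s\omega_k^\theta}e^{-s\cA_\theta}g$ tends to a positive multiple of $\phi_k^\theta$ as $s\to\infty$. Taking $\theta=0$ and using Proposition \ref{local}, we see that each element of $\mathcal C$ is mapped by some $U_p(T)$ to a positive multiple of $\phi_k$.

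The min-max principle, with test functions supported in $(1/2,1)$, shows that $\omega_k^\theta<0$ for large $\theta$. We fix such a $\theta$, and an operator $U=U_{p_0}(T_0)$ which maps $\phi_k^\theta$ to a positive multiple of $\phi_k$. Given $f\in\mathcal C$, we choose $g$ as in \eqref{modes} for this $\theta$. By Proposition \ref{fast}, $\cR(f)$ contains
\begin{equation*}
Ue^{-s\cA_\theta}g=ce^{-s\omega_k^\theta}\big(\phi_k+o(1)\big),\qquad s\to\infty,
\end{equation*}
where $c>0$. For large $s$, Proposition \ref{local} drives this state in time $1$ to $ce^{-\omega_k-s\omega_k^\theta}\phi_k$, and the coefficient is larger than $1$. A free evolution then leads to $\phi_k$. All these operators are fast, so $\phi_k\in\cR(f)$.

Consequently, there are $\tau<T/2$ and $p$ such that $\|e^{\omega_k\tau}U_p(\tau)f-\phi_k\|<R_{T/2}$. We conclude by applying Proposition \ref{local} on $(\tau,\tau+T/2)$ and setting $p=0$ afterwards.
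\end{proof}

\section{Main results}

For $u_0\in X$ and $k\geq2$, we consider three properties of the solutions of \eqref{eq}.
\begin{itemize}
\item[$(E_k)$] For every $T>0$ there is $p\in L^2(0,T)$ such that $u(T;u_0,p)=\psi_k(T)$.
\item[$(S_k)$] There are $p\in L^2_{loc}([0,\infty))$ and $M,\rho,\beta>0$ such that, for all $t\geq0$,
\begin{equation*}
\|u(t;u_0,p)-\psi_k(t)\|_X\leq Me^{-\rho e^{\beta t}-\lambda_kt}.
\end{equation*}
\item[$(A_k)$] The function $\varphi_k$ belongs to the closure of $\{c\,u(T;u_0,p):c>0,\ T>0,\ p\in L^2(0,T)\}$.
\end{itemize}
Clearly $(E_k)\Rightarrow(S_k)\Rightarrow(A_k)$. By Proposition \ref{local}, $(A_k)$ holds if and only if
\begin{equation}\label{hit}
U_p(T)f_0=c\phi_k\quad\mbox{for some }c>0,\ T>0,\ p\in L^2(0,T).
\end{equation}
Since $\Sigma_k^-$ is invariant and does not contain $\phi_k$, property $(A_k)$ implies \emph{Sturm's condition} $u_0\notin\Sigma_k^-$.

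\subsection{The second eigensolution}

\begin{thm}\label{T1}
Let $\alpha\in[0,2)$ and $u_0\in X$. Each of $(E_2)$, $(S_2)$ and $(A_2)$ is equivalent to $u_0\notin\Sigma_2^-$.
\end{thm}
\begin{proof}
It suffices to check the hypothesis of Proposition \ref{red} for $\mathcal C=H\setminus\Sigma_2^-$. Let $f\in\mathcal C$ and $\theta\geq0$. Since $\mathcal C$ is open and $K_s$ is fast, we may replace $f$ by $K_sf$ with $s$ small. Then $f$ is entire, and there is an interval $(\zeta-\delta,\zeta+\delta)\subset I$ on which $f$ is positive to the left of $\zeta$ and negative to the right of $\zeta$.

The ratio $r=\phi_2^\theta/\phi_1^\theta$ is strictly decreasing on $I$. Indeed, $\phi_1^\theta\phi_2^\theta$ has signs $(+,-)$ and zero integral, so that
\begin{equation*}
z^{\nu+1}\phi_1^\theta(z)^2\,r'(z)=-(\omega_2^\theta-\omega_1^\theta)\int_0^z\phi_1^\theta\phi_2^\theta\,d\sigma<0.
\end{equation*}
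Hence $v=\phi_2^\theta-r(\zeta)\phi_1^\theta$ is positive on $(0,\zeta)$ and negative on $(\zeta,1)$. For $a$ large enough,
\begin{equation*}
\int_0^\zeta fe^{az}\phi_1^\theta\,d\sigma>0>\int_0^{\zeta+\delta}fe^{az}\phi_1^\theta\,d\sigma,\qquad\int_0^\zeta fe^{az}v\,d\sigma>0.
\end{equation*}
So there is $b\in(\zeta,\zeta+\delta)$ such that $g=e^{aZ}P_bf\in\cR(f)$ is orthogonal to $\phi_1^\theta$. As $fv>0$ on $(\zeta,b)$, we also have $\langle g,\phi_2^\theta\rangle=\langle g,v\rangle>0$.
\end{proof}

\subsection{Inequalities between lobes and the third eigensolution}

For $u_0\in\cN_k$, with cut points $x_0<\dots<x_k$, we define the weighted masses of the lobes by
\begin{equation*}
m_i(\xi)=\int_{x_{i-1}}^{x_i}|u_0(x)|\,h(x)\,e^{\xi x^{2-\alpha}}dx=\frac1{2-\alpha}\int_{z_{i-1}}^{z_i}|f_0|\,e^{\xi z}d\sigma,\qquad\xi\in\RR.
\end{equation*}

\begin{thm}\label{T2}
Let $\alpha\in[0,2)$, $k\geq3$ and $u_0\in X\cap\cN_k$. If $(A_k)$ holds, then
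\begin{equation}\label{lobes}
m_i(\xi)<m_{i-1}(\xi)+m_{i+1}(\xi)\qquad\forall\,\xi\in\RR,\quad i=2,\dots,k-1.
\end{equation}
For $k=3$, each of $(E_3)$, $(S_3)$ and $(A_3)$ is equivalent to \eqref{lobes}, that is, to
\begin{equation}\label{laplace}
\int_0^1u_0(x)\,h(x)\,e^{\xi x^{2-\alpha}}dx>0\qquad\forall\,\xi\in\RR.
\end{equation}
\end{thm}
\begin{proof}
We shall use the identity
\begin{equation}\label{green}
\int_0^y(Lf)e^{\xi z}d\sigma=y^{\nu+1}\big(f'(y)-\xi f(y)\big)e^{\xi y}+\int_0^y\big(\xi^2z+(\nu+1)\xi\big)fe^{\xi z}d\sigma,\qquad y\in(0,1].
\end{equation}
It holds for finite sums of eigenfunctions, and so by density for all $f\in D(\cA)$.

\medskip\noindent\emph{Step 1: the function $\phi_k^\theta$ satisfies \eqref{lobes} for every $\theta\geq0$.}
Let $(a,b)$ be the interval covered by three consecutive lobes. Choose $\phi=\pm\phi_k^\theta$ with signs $(+,-,+)$ there, and set $F(\xi)=\int_a^b\phi e^{\xi z}d\sigma$. From \eqref{green} we obtain
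\begin{equation*}
(\xi^2+\theta)F'(\xi)+\big((\nu+1)\xi+\omega_k^\theta\big)F(\xi)=a^{\nu+1}\phi'(a)e^{\xi a}-b^{\nu+1}\phi'(b)e^{\xi b}>0.
\end{equation*}
Hence $F'>0$ at every real zero of $F$. But $F$ is positive near $-\infty$, so at its smallest zero we would have $F'\leq0$. Therefore $F>0$ on $\RR$.

\medskip\noindent\emph{Step 2: a monotone quantity.}
Assume \eqref{hit} and let $f(t)=U_p(t)f_0$. By the invariance of $\Sigma_k^+$ and $\Sigma_k^-$, we have $f(t)\in\cN_k$ for all $t\in[0,T]$. Let $z_j(t)$ be cut points of $f(t)$. Given $\xi_0\in\RR$, we solve the Riccati equation
\begin{equation*}
\xi'=p-\xi^2,\qquad\xi(0)=\xi_0.
\end{equation*}
Since $\xi-\int_0^tp$ is nonincreasing, there are two possibilities. Either $\xi$ is defined on $[0,T]$, in which case we set $T_*=T$, or $\xi(t)\to-\infty$ as $t$ increases to some $T_*\leq T$. Define
\begin{equation*}
G(t,y)=\int_0^yf(t)e^{\xi(t)z}d\sigma,\qquad G_j(t)=G(t,z_j(t)).
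\end{equation*}
By \eqref{eqf} and \eqref{green}, for a.e.\ $t$ and all $y\in(0,1]$,
\begin{equation}\label{Gt}
\partial_tG(t,y)=(\nu+1)\xi G(t,y)+y^{\nu+1}(f_z-\xi f)(t,y)\,e^{\xi y}.
\end{equation}

We claim that $G_j$ is continuous wherever $\xi$ is defined, that it is locally absolutely continuous on $(0,T_*)$, and that $G_j'(t)=\partial_tG(t,z_j(t))$ a.e. This is clear for $j=0$ and $j=k$. For the other indices, fix $t_0$ and choose $a\in I_j(f(t_0))$ and $b\in I_{j+1}(f(t_0))$. By \eqref{stab}, for $t$ near $t_0$,
\begin{equation*}
(-1)^{j-1}G_j(t)=\max_{a\leq y\leq b}(-1)^{j-1}G(t,y).
\end{equation*}
So $G_j$ inherits the stated regularity from the map $t\mapsto G(t,\cdot)\in C([0,1])$. Moreover, $t\mapsto G_j(t)-G(t,z_j(t_0))$ has a local extremum at $t_0$. This gives the formula for $G_j'$ at almost every $t_0$, and proves the claim.

For a.e.\ $t$, the function $f(t)$ belongs to $D(\cA)\subset C^1((0,1])$. For $1\leq j\leq k$ it then vanishes at $z_j(t)$, and $(-1)^jf_z(t,z_j(t))\geq0$. Since $G_0=0$, \eqref{Gt} yields
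\begin{equation*}
(-1)^j\big(G_j'-(\nu+1)\xi G_j\big)\geq0,\qquad j=0,\dots,k.
\end{equation*}
Now fix $i\in\{2,\dots,k-1\}$ and set $Y=(-1)^i(G_{i+1}-G_{i-2})$. Up to the factor $2-\alpha$, this is the quantity $m_{i-1}-m_i+m_{i+1}$ for the state $f(t)$, evaluated at $\xi(t)$. We have shown that
\begin{equation}\label{mono}
Y'\leq(\nu+1)\xi Y\quad\mbox{a.e.\ in }(0,T_*).
\end{equation}

\medskip\noindent\emph{Step 3: necessity.}
Suppose that $Y(0)\leq0$. Then $Y\leq0$ on $[0,T_*)$ by \eqref{mono}. If $\xi$ is defined on $[0,T]$, we get $Y(T)\leq0$, which contradicts Step 1.

Otherwise $\xi(t)\to-\infty$. Choose $y_1<y_2<y_3$ in $I_{i-1}(f(T_*))$ such that $\int_{y_1}^{y_2}|f(T_*)|d\sigma>0$. By \eqref{stab}, for $t$ near $T_*$,
\begin{equation*}
Y(t)\geq e^{\xi(t)y_2}\int_{y_1}^{y_2}|f(t)|\,d\sigma-e^{\xi(t)y_3}\int_0^1|f(t)|\,d\sigma>0,
\end{equation*}
which is again a contradiction. Thus $Y(0)>0$. As $\xi_0$ and $i$ are arbitrary, \eqref{lobes} is proved.

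\medskip\noindent\emph{Step 4: sufficiency for $k=3$.}
Let $\mathcal C$ be the set of all $f\in H\cap\cN_3$ such that $\int_0^1fe^{az}d\sigma>0$ for every $a\in\RR$. By Step 1 it contains every $\phi_3^\theta$. We check \eqref{modes} for $f\in\mathcal C$ and $\theta\geq0$.

Let $z_1<z_2$ be the interior cut points of $f$, with $z_2$ chosen as the left endpoint of $I_3(f)$. Set
\begin{equation*}
\Phi(a,b)=\int_0^bfe^{az}d\sigma,\qquad\Psi=(\Phi,\partial_a\Phi).
\end{equation*}
We have $\Phi(a_0,z_2)<0$ for some large $a_0$, and so $\Phi(a_0,b_0)<0$ for some $b_0\in(z_2,1)$. Since $P_{b_0}f\in\cN_3$, there is $R>|a_0|$ such that $\Phi(\pm R,b_0)>0$. Consider the rectangle $D=[-R,R]\times[b_0,1]$.

On the side $b=1$ we have $\Phi>0$ by assumption. The same holds on the sides $a=\pm R$, because $\Phi$ is nondecreasing in $b$ for $b\geq z_2$. On the remaining side,
\begin{equation*}
(\partial_a-z_1)(\partial_a-z_2)\Phi(a,b_0)=\int_0^{b_0}(z-z_1)(z-z_2)fe^{az}d\sigma>0.
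\end{equation*}
By Rolle's theorem, $\Phi(\cdot,b_0)$ has at most two zeros, counted with multiplicity. It therefore has exactly two simple zeros in $(-R,R)$, with $\partial_a\Phi<0$ at the first and $\partial_a\Phi>0$ at the second. So the loop $\Psi(\partial D)$ avoids the origin and crosses the vertical axis exactly twice, once below the origin and once above it. Its winding number is $\pm1$.

Let $\chi_j=\phi_j^\theta/\phi_j^\theta(0)$. By \eqref{taylor}, as $\varepsilon\to0$,
\begin{equation*}
e_0^\varepsilon(z):=\chi_1(\varepsilon z)\to1,\qquad e_1^\varepsilon(z):=\frac{\nu+1}{\varepsilon(\omega_2^\theta-\omega_1^\theta)}\big(\chi_1(\varepsilon z)-\chi_2(\varepsilon z)\big)\to z
\end{equation*}
uniformly on $I$. Hence the continuous maps
\begin{equation*}
\Psi^\varepsilon(a,b)=\Big(\int_0^bfe^{az}e_0^\varepsilon\,d\sigma,\ \int_0^bfe^{az}e_1^\varepsilon\,d\sigma\Big)
\end{equation*}
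converge to $\Psi$ uniformly on $D$. For small $\varepsilon$ they have the same winding number, so $\Psi^\varepsilon$ vanishes at some $(a,b)\in D$. This means that $g=C_\varepsilon e^{aZ}P_bf$ is orthogonal to $\phi_1^\theta$ and $\phi_2^\theta$. We have $g\in\cR(f)$ by Proposition \ref{fast}. Since $0\neq g\in\Sigma_3^+$, the third item of Proposition \ref{inv} gives $\langle g,\phi_3^\theta\rangle>0$. Property $(E_3)$ now follows from Proposition \ref{red}.
\end{proof}

\begin{rem}
Take $\alpha=0$, so that \eqref{eq} is the Dirichlet heat equation with potential $p(t)x^2$ and $h(x)=x$. The state $u_0=\sin3\pi x+c\sin\pi x$ belongs to $\cN_3$ for $-3<c<1$. If $0\leq c<1$, then \eqref{laplace} holds by Step 1, and $u_0$ can be driven to $\psi_3$ in any time. If $-3<c\leq-1/3$, then $\int_0^1xu_0\,dx=(1+3c)/(3\pi)\leq0$, and even $(A_3)$ fails.
\end{rem}

\subsection{States with many sign changes}

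Theorem \ref{T2} uses the fact that $u_0$ has no sign change to spare. Log-concavity gives an obstruction without this restriction.

\begin{thm}\label{T3}
Let $\alpha\in[0,2)$. Suppose that $u_*\in X$ belongs to some $\Sigma_n^\pm$ and does not vanish a.e.\ on any interval. Then there is $N_0$ such that, for $N\geq N_0$, the state
\begin{equation*}
u_0(x)=e^{-Nx^{4-2\alpha}}u_*(x)
\end{equation*}
has the following property: for no $T>0$ and $p\in L^2(0,T)$ is $u(T;u_0,p)$ orthogonal to both $\varphi_1$ and $\varphi_2$. In particular, $(A_k)$ fails for $u_0$ and for $-u_0$, for every $k\geq3$.
\end{thm}
\begin{proof}
Write $f_0=e^{-Nz^2}g$, where $g$ corresponds to $u_*$. Choose $\delta\in(0,1)$ such that the points where $g$ changes sign are more than $3\delta$ apart. Let $\gamma>0$ be the minimum of $\int_J|g|d\sigma$ over the intervals $J\subset[0,1]$ of length $\delta/2$. We take $N$ so large that
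\begin{equation}\label{N}
e^{N\delta^2/2}>4,\qquad e^{-N\delta^2/2}\int_0^1|g|\,d\sigma\leq\frac\gamma2.
\end{equation}
Suppose that $U_p(T)f_0$ is orthogonal to $\phi_1$ and $\phi_2$. Then $g$ is orthogonal to the two-dimensional space
\begin{equation*}
V=e^{-Nz^2}\,U_p(T)^*\operatorname{span}(\phi_1,\phi_2).
\end{equation*}
By Proposition \ref{inv}, $e^{Nz^2}v^+$ is log-concave for every $v\in V$. Applying this to $\pm v$, we see that $v$ extends continuously to $[0,1]$. Moreover, $v^+$ is log-concave and
\begin{equation}\label{mid}
v^+\Big(\frac{y+y'}2\Big)^2\geq e^{N(y-y')^2/2}\,v^+(y)\,v^+(y'),\qquad y,y'\in[0,1].
\end{equation}
The space $V$ contains a function $w$ which is positive on $I$, because the comparison principle gives $U_p(T)^*\phi_1\geq e^{-\|p\|_{L^1}-\omega_1T}\phi_1$.

\medskip\noindent\emph{Step 1: a nonzero $v\in V$ has at most one zero in $I$.}
Suppose that $v$ vanishes at two points $y<y'$ of $I$, and that $v(y'')\neq0$ for some $y''\in(y',1)$. For $c$ with the sign of $v(y'')$, log-concavity gives
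\begin{equation*}
w(y')\geq w(y)^{1-\tau}\big(w(y'')+cv(y'')\big)^\tau,\qquad\tau=\frac{y'-y}{y''-y}.
\end{equation*}
This is false for large $|c|$. So $v=0$ on $(y',1)$. The symmetric argument, applied to two zeros in $(y',1)$, then gives $v\equiv0$. It follows that $v/w$ is injective, and hence strictly monotone on $I$, for every $v\in V\setminus\RR w$.

\medskip\noindent\emph{Step 2: concentration.}
Let $v\in V$ with $v^+\not\equiv0$, and let $y$ be a maximum point of $v$. We claim that
\begin{equation}\label{conc}
\int_{|z-y|\geq\delta}v^+|g|\,d\sigma\leq\frac12\int_{|z-y|<\delta}v^+|g|\,d\sigma.
\end{equation}
Indeed, $v^+$ is nonincreasing on $[y,1]$. If $y+\delta\leq1$, then \eqref{mid} gives $v^+(y+\delta)\leq e^{-N\delta^2/2}v^+(y+\delta/2)$. By \eqref{N},
\begin{equation*}
\int_{y+\delta}^1v^+|g|\,d\sigma\leq\frac\gamma2\,v^+(y+\delta/2)\leq\frac12\int_y^{y+\delta/2}v^+|g|\,d\sigma.
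\end{equation*}
The part to the left of $y$ is estimated in the same way.

\medskip\noindent\emph{Step 3: conclusion.}
Let $y_0$ be a maximum point of $w$. Since $\langle g,w\rangle=0$, \eqref{conc} shows that $g$ changes sign at some $\zeta\in I$ with $|\zeta-y_0|<\delta$. By Step 1, there is $v\in V$ which is negative on $(0,\zeta)$ and positive on $(\zeta,1)$. Let $y_+>\zeta$ and $y_-<\zeta$ be maximum points of $v$ and of $-v$, respectively.

We show that $y_+\leq\zeta+2\delta$. Otherwise $y_+>\eta+\delta$, where $\eta=\max\{\zeta,y_0\}$. Normalize $w$ and $v$ so that $w(\eta)=v(y_+)=1$. Both functions then take values in $[0,1]$ on $[\eta,1]$. So $w+v\leq2$ on this interval, while $w+v\geq1$ at $\eta$ and at $y_+$. Applying \eqref{mid} to $w+v$, we get $4\geq e^{N\delta^2/2}$, against \eqref{N}. The same argument for $w-v$ gives $y_-\geq\zeta-2\delta$.

Adding the inequalities \eqref{conc} for $v$ and $-v$, we obtain
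\begin{equation*}
\int_{|z-\zeta|\geq3\delta}|vg|\,d\sigma\leq\frac12\int_{|z-\zeta|<3\delta}|vg|\,d\sigma.
\end{equation*}
On the set $|z-\zeta|<3\delta$ both $v$ and $g$ change sign only at $\zeta$, so $vg$ has constant sign there and is not a.e.\ zero. Hence $\langle g,v\rangle\neq0$, a contradiction. The last assertion of the theorem follows from \eqref{hit}.
\end{proof}

Taking $u_*=\varphi_n$, we obtain states with the same zeros and the same signs as an arbitrarily high eigenfunction. For $n\geq3$ they can be driven to $\psi_2$ and to $-\psi_2$ in any time, by Theorem \ref{T1}, but to no higher eigensolution.

\end{document}
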